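# Making a moment contrast behave like a log-likelihood: How many statistics are needed? A sharp local threshold for generic analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrast which replaces the log-likelihood in the Bayesian formula should add up over samples and satisfy Bartlett identities. We determine how far these two requirements can be met with the sample means of $N$ statistics, for a parameter of dimension $p\ge2$. For generic analytic models and every $k\ge2$, a smooth nondegenerate additive contrast satisfying the first $k$ identities exists locally if and only if $N\ge\binom{p+k}{k}-2$. For $k=2$, which is the calibration condition of Soubeyrand et al. (2008), the threshold is $p(p+3)/2-1$. This number then suffices for every regular analytic model, with an arbitrarily small loss of information near a given parameter value. For $k\ge4$, whatever $N$ is, there are open sets of models in which all such contrasts lose almost all the information at that value. For the soil roughness model of Soubeyrand et al., the first two moments admit no calibrated additive contrast, whereas the first four do locally.

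**Key words.** Bartlett identities; Contrast-based posterior; Quasi-likelihood; Spatial models.

# 1 Introduction

When the likelihood is intractable, the moments of a few statistics may still be available. Soubeyrand et al. (2008) replace the likelihood of a sample of size $t$ by $\exp(-tU_t)$, where $U_t$ is a contrast. They propose to treat the resulting contrast-based (CB) posterior as a real posterior when the limit variance $\Gamma_\theta$ of the normalized gradient equals the limit Hessian $I_\theta$. We call such a contrast *calibrated*. They obtain one from two moments of a soil roughness model, and they warn that calibrated contrasts cannot always be built.

A log-likelihood has two further properties. It is additive, so that the posterior from one sample can serve as the prior for the next. It also satisfies the whole sequence of Bartlett (1953) identities, of which $\Gamma_\theta=I_\theta$ is the second. The soil roughness contrast is not additive. Existing procedures address these properties in two ways.

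- Some obtain calibration by reweighting or adjusting a criterion. These include optimally weighted quadratic forms in the moments (Chernozhukov and Hong, 2003) and curvature corrections made after a first fit (Ribatet et al., 2012; Stoehr and Friel, 2015; Arena and Marsman, 2026). They are not additive in general.

- Others keep additivity, which Bissiri et al. (2016) connect with coherent updating. The quasi-likelihood of Wedderburn (1974) is additive and calibrated. For $p\ge2$, however, it exists only when the quasi-score is a gradient (McCullagh and Nelder, 1989, chap. 9). In the work closest to ours, Li and McCullagh (1994) recover a potential function by projecting onto gradient estimating functions. This does not settle when the second identity, or the later ones, can hold at every parameter value.

In this article we count the statistics needed to have both properties. For $p\ge2$ parameters and $k\ge2$ identities, the number is

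$$N_k(p)=\binom{p+k}{k}-2 .$$

With fewer statistics, a generic smooth model has no smooth nondegenerate additive contrast satisfying the identities, even on a small parameter set and even at the cost of efficiency. With $N_k(p)$ or more, a generic analytic model has one locally. We know of no earlier determination of this number, even for $k=2$.

We then study the information retained at a given parameter value. For $k=2$ and any regular analytic model with $N\ge N_2(p)$, it can be brought arbitrarily close to the optimum. For $k\ge4$, a sign obstruction can force it to be arbitrarily small, however large $N$ is.

Our tools are borrowed from geometry and differential algebra. The lower bound is a count of Taylor coefficients, as used for isometric embeddings by Gromov and Rokhlin (1970). Existence combines a perturbation of the zero contrast with the classical method of Riquier (1910) and Ritt (1950). The stronger result for $k=2$ adapts the proof of the Janet–Cartan embedding theorem (see Han and Hong, 2006, chap. 1).

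Section 2 gives the definitions, section 3 the results and their proofs, and section 4 the application to soil roughness.

# 2 Recall: Additive contrasts and Bartlett identities

## 2.1 Order of a contrast

Let $\bar Y_t$ be the mean of $t$ independent copies of a statistic $Y\in\mathbb R^N$ whose law depends on $\theta$ in an open subset of $\mathbb R^p$, with $N\ge p$. Let $\kappa_j(\theta)$ be its $j$th cumulant tensor. We write $\mu=\kappa_1$ and $V=\kappa_2$, and assume that $V$ is positive definite. For dependent data, $\kappa_j$ is the limit of $t^{j-1}$ times the $j$th cumulant of $\bar Y_t$.

Only the map $y=(\kappa_1,\dots,\kappa_k)$ will matter, and we call it the *model*. It is *regular* if the Jacobian $D$ of $\mu$ has rank $p$. Its *$n$-jet* $j^ny(\theta)$ is the list of its derivatives of orders $0,\dots,n$ at $\theta$. Smooth means $C^\infty$, and analytic means real analytic.

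An *additive contrast* has the form

$$U_t(\alpha)=b(\alpha)-a(\alpha)\cdot\bar Y_t ,\qquad a(\alpha)\in\mathbb R^N .$$

Coherent updating forces this form. Indeed, suppose that $U_t(\alpha)=u(\bar Y_t,\alpha)$ with $u$ continuous, and that pooling two samples of equal size always gives the same CB-posterior as using them in succession. Then $u(\cdot,\alpha)-u(\cdot,\alpha_0)$ satisfies Jensen's equation, and is therefore affine.

Put

$$K(\theta,\lambda)=\sum_{j=1}^k\frac{\kappa_j(\theta)[\lambda^j]}{j!},\qquad F(\theta,h)=K\big(\theta,a(\theta+h)-a(\theta)\big)-b(\theta+h)+b(\theta),$$

where $[\lambda^j]$ denotes evaluation on $j$ copies of $\lambda$. The contrast is *of order $k$* on an open set if, at every point $\theta$ of this set, it is nondegenerate (the Jacobian $A$ of $a$ has rank $p$) and

$$B_J:=\partial_h^JF(\theta,0)=0\qquad(1\le|J|\le k). \tag{1}$$

These are the first $k$ Bartlett identities, in cumulant form. For independent observations with exponential moments, they say that the substitute for the likelihood ratio satisfies

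$$E_\theta\exp\{-t(U_t(\theta+h)-U_t(\theta))\}=1+O(t^{-(k-1)/2})\quad\text{when } h=O(t^{-1/2}).$$

The first identity is $\operatorname{grad}b=A^\top\mu$. Differentiating it gives $I_\theta=D^\top A$, while $\Gamma_\theta=A^\top VA$. The second identity is thus

$$A^\top VA=D^\top A. \tag{2}$$

It makes $I_\theta$ positive definite. Consequently, on a small enough ball, the limit contrast has its unique minimum at the true parameter.

## 2.2 Examples

**Quasi-likelihood.** Let $G_\theta=D^\top V^{-1}D$ be the optimal information of the moments. Equation (2) gives

$$G_\theta-I_\theta=(A-V^{-1}D)^\top V(A-V^{-1}D)\ge0 .$$

Equality on an open set requires the vector-valued form $V^{-1}d\mu$ to be closed, which is the classical condition for a quasi-likelihood. When $N=p$, the matrix $A$ is invertible and (2) forces $A=V^{-1}D$, so there is no other solution.

**Weighted least squares.** The contrast $\frac12(\bar Y_t-\mu(\alpha))^\top V(\alpha)^{-1}(\bar Y_t-\mu(\alpha))$ is calibrated, but is not additive in general. If it is summed over separate batches, each batch contributes a gradient with expectation $-\frac12\operatorname{grad}\log\det V(\theta)$.

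## 2.3 Riquier's theorem

Rank the derivatives $\partial^Jc^\nu$ of unknown functions $c^0,\dots,c^N$ lexicographically by $(|J|,J,\nu)$. Let $z_1,z_2,\dots$ be finitely many of them, none a derivative of another. The $z_j$ and their derivatives are called *principal*, and the other derivatives *parametric*. Consider an analytic system

$$z_j=f_j(\theta,\ \text{parametric derivatives ranked below }z_j).$$

By differentiation and substitution, each principal derivative can be *reduced* to a function of $\theta$ and the parametric derivatives.

We use the following theorem (Riquier, 1910; Ritt, 1950, chap. VIII). Suppose that all reductions of a principal derivative coincide whenever its order is at most $1+\sum_j\operatorname{ord}z_j$; this includes the finitely many passivity conditions. Prescribe values at $\theta_0$ for the parametric derivatives, lying in the domain of the $f_j$, with only finitely many nonzero. Then the system has an analytic solution near $\theta_0$ with these values.

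# 3 Number of statistics needed by an additive contrast

## 3.1 The threshold

**Theorem 1.** *Let $p\ge2$, $k\ge2$ and $N\ge p$. There are an integer $n$ and a nonzero polynomial $Q$ on the space of $n$-jets of models, depending only on $(p,k,N)$, such that the following holds whenever $Q(j^ny(\theta_0))\neq0$.*

*(a) If $N<N_k(p)$ and $y$ is smooth, no additive contrast of class $C^{n+k}$ is of order $k$ on a neighbourhood of $\theta_0$.*

*(b) If $N\ge N_k(p)$ and $y$ is analytic, some analytic additive contrast is of order $k$ on a neighbourhood of $\theta_0$.*

The condition $Q\ne0$ is what we mean by *generic*. Any smooth model satisfies it after the addition of almost any small polynomial of degree at most $n$. If an analytic model on a connected set satisfies it at one point, it does so on a dense open set. Part (a) then excludes every open subset of parameters.

Genericity is compatible with the existence of a probability law. Let $\varphi$ be a Gaussian density. The moments up to order $k$ of $\varphi(1+\sum_J\eta_Jg_J)$ vary freely with small $\eta_J$, if the $g_J$ are bounded functions dual in $L^2(\varphi)$ to the monomials of degree at most $k$. Hence all models with values near Gaussian cumulants are realized by families of densities.

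## 3.2 Nonexistence below the threshold

The system (1) has $M=\binom{p+k}{k}-1$ equations for the $N+1$ functions $c=(c^0,\dots,c^N)=(-b,a)$. Put $\delta(c)=\det(\partial_ic^\nu)_{1\le i,\nu\le p}$. Split the model as $y=(y^\circ,y^*)$, where $y^\circ$ consists of the $M$ joint cumulants of the first $p$ components of $Y$.

The $B_J$ are affine in $y$ and contain no derivative of $y$. The part of $F$ of degree $j$ in $h$ is $\kappa_j[(Ah)^j]/j!$ plus terms involving only $c$ and cumulants of lower order. When $\delta(c)\ne0$, the coefficient matrix of $y^\circ$ is therefore block triangular and invertible. So (1) is equivalent to

$$y^\circ=\Psi(c,y^*), \tag{3}$$

where $\Psi$ is polynomial in $y^*$, $j^kc$ and $1/\delta(c)$. Differentiating (3) up to order $n$ defines a rational map

$$\pi_n:(j^{n+k}c,\ j^ny^*)\longmapsto j^ny$$

on the set $X_n=\{\delta\ne0\}$. Its image consists of the jets $j^ny$ for which the equations $j^nB_J=0$ have a solution with $\delta\neq0$.

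**Proof of Theorem 1(a).** Here $N+1<M$. For large $n$,

$$(N+1)\binom{n+k+p}{p}<M\binom{n+p}{p},$$

so the domain of $\pi_n$ has smaller dimension than its target. Hence a nonzero polynomial vanishes on its image. The Jacobian of a nondegenerate contrast has some invertible $p\times p$ block. Take for $Q$ the product of the polynomials obtained from all choices of this block. ∎

## 3.3 Existence at and above the threshold

Having as many unknowns as equations does not ensure a solution. The equations might have hidden compatibility conditions, or only complex or degenerate solutions. The next lemma excludes these possibilities at every finite order.

**Lemma.** *If $p,k\ge2$ and $N+1\ge M$, then $\pi_n(X_n)$ is dense for every $n$.*

**Proof.** We work with jets at $\theta=0$. For fixed $j^ny$, the polynomial map $j^{n+k}c\mapsto(j^nB_J)_J$ vanishes at $c=0$. Its differential there is

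$$L_\mu w=j^n\Big(\sum_{\nu=0}^N\mu^\nu\,\partial^Jw^\nu\Big)_{1\le|J|\le k},\qquad\mu^0=1 .$$

Suppose that

$$L_\mu\text{ is onto, and } L_\mu w=0\text{ for some }w\text{ with }\delta(w)\ne0. \tag{4}$$

The implicit function theorem then gives real solutions $c_\varepsilon=\varepsilon w+O(\varepsilon^2)$. For small $\varepsilon\neq0$ we have $\delta(c_\varepsilon)=\varepsilon^p\delta(w)+O(\varepsilon^{p+1})\ne0$. Thus $j^ny\in\pi_n(X_n)$.

It is enough to verify (4) for one mean function, with some kernel element $\bar w$. Indeed, the rational functions of $j^n\mu$

$$\det(L_\mu L_\mu^\top)\qquad\text{and}\qquad\delta\big(\bar w-L_\mu^\top(L_\mu L_\mu^\top)^{-1}L_\mu\bar w\big)$$

are then nonzero, so (4) holds on a dense set.

Let $Z=\{x\in\mathbb R^p:x_p=x_1^k\}$. The polynomials of degree at most $k$ vanishing on $Z$ are the constant multiples of $x_p-x_1^k$. The restrictions to $Z$ of the polynomials of degree at most $k$ therefore form a space of dimension $M$. Choose points $\xi_0=0,\xi_1,\dots,\xi_{M-1}$ of $Z$ whose evaluations form a basis of its dual. There are then nonzero polynomial functions $\gamma_\nu$ on $Z\cong\mathbb R^{p-1}$ such that

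$$q(z)=\sum_{\nu<M}\gamma_\nu(z)\,q(\xi_\nu)\qquad(z\in Z,\ \deg q\le k). \tag{5}$$

Take $\mu^\nu=e^{-\xi_\nu\cdot\theta}$ for $\nu<M$, and $\mu^\nu=w^\nu=0$ for $\nu\ge M$. For any $z\in\mathbb R^p$, the substitution $w^\nu=e^{(\xi_\nu-z)\cdot\theta}\eta^\nu$ gives

$$\sum_\nu\mu^\nu\partial^Jw^\nu=e^{-z\cdot\theta}\sum_{\nu<M}(\partial+\xi_\nu-z)^J\eta^\nu. \tag{6}$$

First choose $z\notin Z$. A polynomial of degree at most $k$ which vanishes at all the $\xi_\nu$ and at $z$ is zero. Hence the square matrix $((\xi_\nu-z)^J)$ is invertible. The operator $((\partial+\xi_\nu-z)^J)$ differs from it by terms which lower the degree, so it is invertible on vector polynomials of degree at most $n$. By (6), $L_\mu$ is onto.

Next choose $z\in Z$ at which no $\gamma_\nu$ vanishes, and take the constants $\eta^\nu=\gamma_\nu(z)$. Formula (5) with $q(x)=(x-z)^J$ shows that (6) vanishes. The gradients of the $w^\nu$ at $0$ are $\gamma_\nu(z)(\xi_\nu-z)$. They span $\mathbb R^p$: since $k\ge2$, no nonzero affine function vanishes at all the $\xi_\nu$. They also sum to zero, so those with $\nu\ge1$ already span. After renumbering $\xi_1,\dots,\xi_{M-1}$, we have $\delta(w)\ne0$. ∎

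**Proof of Theorem 1(b).** We put (1) into the form required by Riquier's theorem.

*Step 1: the principal derivatives.* Treat all derivatives of $c$ and $y^*$ as indeterminates. Let $\mathcal L$ be the field of their real rational functions, with the total derivations $\partial_i$. Through (3), every derivative of $y$ is an element of $\mathcal L$. By the lemma, these elements are algebraically independent. They generate a subfield $\mathcal K$ which is stable under the $\partial_i$.

Call a derivative of $c$ principal if it is algebraic over the field generated by $\mathcal K$ and the derivatives of lower rank. Call it parametric otherwise. Differentiating a minimal polynomial shows that derivatives of principal derivatives are principal. By Dickson's lemma, they are generated by finitely many minimal ones $z_j$.

Let $v$ be the family consisting of the derivatives of $y$ and the parametric derivatives of $c$. It is algebraically independent by construction. By transitivity of algebraic dependence, each $z_j$ satisfies a polynomial equation $P_j(z_j,v)=0$ in which all parametric derivatives rank below $z_j$. Taking $P_j$ of least degree in $z_j$ ensures that $\partial P_j/\partial z_j\ne0$ in $\mathcal L$.

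*Step 2: a finite-dimensional setting.* Put $\rho=k+1+\sum_j\operatorname{ord}z_j$. Let $n$ be $\rho$ plus the largest order of a derivative of $y$ in the $P_j$. From now on, keep in $v$ only $j^ny$ and the parametric derivatives of order at most $\rho$. These are rational functions on $X_n$.

Call $x\in X_n$ *good* if no $\partial P_j/\partial z_j$ vanishes at $x$ and $v$ is a submersion at $x$. Algebraically independent rational functions have generically independent differentials. So the good points form a dense open semialgebraic subset of $X_n$.

*Step 3: compatibility.* Near a good point $x$, the implicit function theorem gives identities

$$z_j=f_j(v) \tag{7}$$

on $X_n$, with $f_j$ analytic near $v(x)$. Their total derivatives are also identities. Thus any reduction of a principal derivative of order at most $\rho$ expresses it correctly on $X_n$ near $x$. By the choice of $n$, the reduction involves only the retained variables $v$.

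Two reductions of the same derivative therefore agree after composition with $v$. As $v$ is a submersion, they agree on a neighbourhood of $v(x)$. For the same reason, the reductions of the $B_J$ vanish on such a neighbourhood, because $B_J=0$ in $\mathcal L$.

*Step 4: conclusion.* Let $y$ be any analytic model with $j^ny(\theta_0)=\pi_n(x)$ for a good $x$. Substitute $y(\theta)$ in (7). By step 3, Riquier's theorem applies. Prescribe the parametric derivatives at $\theta_0$ to be those of $x$ up to order $\rho$, and zero beyond. The resulting analytic solution satisfies $B_J=0$ by step 3. Its derivatives of order at most $\rho$ at $\theta_0$ are those of $x$, so $\delta\neq0$ nearby. It is a contrast of order $k$.

The image of the good points under $\pi_n$ is semialgebraic by the Tarski–Seidenberg theorem. It is dense by the lemma and continuity. Its complement is thus a semialgebraic set with empty interior, and lies in the zero set of a nonzero polynomial $Q$. ∎

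## 3.4 Calibration with almost no loss of information

The previous construction starts from the zero contrast and gives no useful bound on $I_\theta$. For $k=2$, we can prescribe the information and dispense with genericity.

**Theorem 2.** *Let $p\ge2$ and $N\ge p(p+3)/2-1$. Let $(\mu,V)$ be analytic and regular near $\theta_0$. For every symmetric matrix $I_0$ with $0<I_0<G_{\theta_0}$, there is an analytic additive contrast such that $\Gamma_\theta=I_\theta$ for all $\theta$ near $\theta_0$, and $I_{\theta_0}=I_0$.*

**Proof.** Take $\theta_0=0$ and, after a linear change of $Y$, $V(0)=\mathrm{Id}$. Subscripts on $a,\mu,V$ denote partial derivatives. We must solve

$$E_{ij}:=a_i\cdot Va_j-\tfrac12(a_i\cdot\mu_j+a_j\cdot\mu_i)=0,\qquad\Omega_{ij}:=a_i\cdot\mu_j-a_j\cdot\mu_i=0 .$$

Indeed, $\Omega=0$ says that $\mu\cdot da$ is closed, which provides $b$, and $E=0$ is then (2). Put

$$e_i=Va_i-\tfrac12\mu_i,\qquad s_{ij}=2Va_{ij}+V_ia_j+V_ja_i-\mu_{ij}.$$

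Direct differentiation gives

$$C_{ijl}:=\partial_iE_{jl}+\partial_jE_{il}-\partial_lE_{ij}=s_{ij}\cdot a_l-\mu_l\cdot a_{ij}-a_i\cdot V_la_j. \tag{8}$$

Second derivatives of $a$ enter (8) only through $2e_l\cdot a_{ij}$.

*First derivatives at the origin.* Since $N\ge2p$, there is an $N\times p$ matrix $W$ with $D^\top W=0$ and $W^\top W=I_0-I_0G^{-1}I_0>0$, where $D$ and $G$ are evaluated at $0$. The columns $\bar a_1,\dots,\bar a_p$ of $DG^{-1}I_0+W$ satisfy $E=\Omega=0$ at $0$, with information $I_0$. Put $\bar e_l=\bar a_l-\mu_l(0)/2$. As $W$ has rank $p$, the $2p$ vectors $\bar e_l,\mu_l(0)$ are independent.

*Induction hypothesis.* For some $q\le p-1$, suppose that an analytic $a$ is defined near $0$ in $\mathbb R^q\times\{0\}$ and satisfies:

(i) $E_{ij}=\Omega_{ij}=0$ and $a_i(0)=\bar a_i$ for $i,j\le q$;

(ii) the right side of (8), with $\bar a_l$ for $a_l$, vanishes at $0$ for $i,j\le q$ and all $l\le p$;

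(iii) the family $\mathcal F_q=\{\bar e_l\ (l\le p),\ \mu_l(0)\ (l<p),\ s_{ij}(0)\ (i\le j\le q)\}$ is independent.

This holds for $q=0$. We extend $a$ in the direction $r=q+1$. Let $\mathcal G\subset\mathcal F_q$ consist of $\bar e_1,\dots,\bar e_r$, $\mu_1(0),\dots,\mu_q(0)$ and the $s_{ij}(0)$.

*Initial data.* On $\theta_r=0$, we determine $a_r$ from

$$E_{ir}=E_{rr}=\Omega_{ir}=C_{ijr}=0\qquad(i\le j\le q). \tag{9}$$

The vector $\bar a_r$ is a solution at the origin, by (ii). Up to nonzero factors, the gradients of these equations with respect to $a_r$ are the members of $\mathcal G$. Complete $\mathcal G$ to a basis. Prescribe the products of $a_r-\bar a_r$ with the added vectors as arbitrary linear functions of $\theta_1,\dots,\theta_q$. The implicit function theorem gives an analytic $a_r$. Each $a_{ir}(0)$, $i\le q$, is arbitrary apart from its products with $\mathcal G$.

*Extension.* Now impose

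$$\partial_rE_{ir}=\partial_rE_{rr}=\partial_r\Omega_{ir}=0,\qquad\partial_rC_{ijr}-\partial_i\partial_jE_{rr}=0 .$$

In the last equation the third derivatives, $2e_r\cdot a_{ijr}$, cancel. The system is therefore of second order and affine in $a_{rr}$. Its coefficient vectors at the origin are again those of $\mathcal G$, up to nonzero factors. Prescribe the products of $a_{rr}$ with the added basis vectors as constants. The Cauchy–Kovalevskaya theorem gives an analytic solution, with $a_{rr}(0)$ arbitrary apart from its products with $\mathcal G$.

By (9), $E_{ir}$, $E_{rr}$ and $\Omega_{ir}$ vanish identically. Then so does $C_{ijr}=-\partial_rE_{ij}$, and hence $E_{ij}$. The two-form $\Omega$ is exact, so $\partial_r\Omega_{ij}=0$ and $\Omega_{ij}=0$. This proves (i) for $r$, and finishes the proof if $r=p$.

*Restoring the hypothesis when $r<p$.* For $l\le r$, condition (ii) follows from $E=0$ and (8). For $l>r$, its new instances prescribe $\bar e_l\cdot a_{ir}(0)$, $i\le r$. These can be arranged because $\bar e_l\in\mathcal F_q\setminus\mathcal G$.

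The components of the $a_{ir}(0)$ orthogonal to $\mathcal F_q$ remain free. They lie in a space of dimension

$$N-(2p-1)-\frac{q(q+1)}2\ \ge\ \frac{p(p-1)}2-\frac{q(q+1)}2\ \ge\ r .$$

Since $s_{ir}(0)$ is $2a_{ir}(0)$ plus a fixed vector, we can choose them so that (iii) holds for $r$. ∎

**Remark.** Soubeyrand et al. assume only that the contrast is $C^2$. A quadratic number of statistics is already necessary in this class: a generic smooth model has no $C^2$ additive contrast of order two when

$$N<\frac{p(p^2-1)}{6(p+3)}.$$

To see this, consider $R_{ijlm}=\partial_l\partial_mE_{ij}+\partial_i\partial_jE_{lm}-\partial_i\partial_mE_{jl}-\partial_j\partial_lE_{im}$. Its third derivatives of $a$ cancel. By mollification, the resulting polynomial in $j^2a$ and $j^3y$ vanishes for $C^2$ solutions too. It is affine in the second derivatives of $V$. Since $A$ has rank $p$, its linear part has rank $p^2(p^2-1)/12$, the dimension of the space of curvature tensors. Only $Np(p+3)/2$ derivatives of $a$ occur. Under the displayed inequality, the admissible $j^3y$ therefore lie in a semialgebraic set of positive codimension.

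## 3.5 Loss of information from the fourth identity

Theorem 2 has no analogue for $k\ge4$. Let $y_0$ be the model given by the Gaussian laws $\mathcal N\big((\theta,0),(1-|\theta|^2)\mathrm{Id}_N\big)$, $|\theta|<1$.

**Theorem 3.** *Let $k\ge4$, $N\ge p\ge1$ and $\varepsilon>0$. There is a neighbourhood $\mathcal U$ of $j^2y_0(0)$ with the following property. If $y$ is smooth and $j^2y(\theta_0)\in\mathcal U$, every smooth additive contrast of order $k$ near $\theta_0$ satisfies $I_{\theta_0}\le\varepsilon G_{\theta_0}$.*

When $p\ge2$ and $N\ge N_k(p)$, generic analytic models in this open set have contrasts of order $k$ by Theorem 1. All these contrasts are nearly uninformative at $\theta_0$.

**Proof.** Restrict to a line through $\theta_0$ with unit direction $v$. Primes denote derivatives along the line. Put $u=a'$, so that $v^\top I_\theta v=V[u^2]$. For a point $x$ of the line, put

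$$\Delta=a(x+h/2)-a(x-h/2)=hu+h^3u''/24+O(h^5).$$

Apply (1) from each of the points $x\pm h/2$ to the other, and add. The terms in $b$ cancel, and

$$K(x-h/2,\Delta)+K(x+h/2,-\Delta)=O(h^5).$$

The coefficients of $h^2$ and $h^4$ give

$$V[u^2]-\mu'\cdot u=0, \tag{10}$$

$$(2Vu-\mu')\cdot u''-\mu'''\cdot u+3V''[u^2]-4\kappa_3'[u^3]+2\kappa_4[u^4]=0 .$$

Subtracting the last equation from the second derivative of (10) eliminates $u''$:

$$V[u'^2]+g\cdot u'=V''[u^2]-2\kappa_3'[u^3]+\kappa_4[u^4],\qquad g=2V'u-\mu''.$$

The left side is at least $-\frac14g^\top V^{-1}g$. Hence

$$-V''[u^2]\le\tfrac14g^\top V^{-1}g-2\kappa_3'[u^3]+\kappa_4[u^4]. \tag{11}$$

By (10) and the Cauchy–Schwarz inequality, $u(\theta_0)$ is bounded uniformly in $v$, in the contrast, and in $j^2y(\theta_0)$ near $j^2y_0(0)$. As $j^2y(\theta_0)\to j^2y_0(0)$, we have $V''\to-2\,\mathrm{Id}$, while $V',\mu'',\kappa_3',\kappa_4\to0$. So (11) forces $u(\theta_0)\to0$ uniformly. Since $V\to\mathrm{Id}$ and $G_{\theta_0}\to\mathrm{Id}$, the result follows. ∎

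## 3.6 Summary

For generic analytic models, the least number of statistics which locally supports a smooth additive contrast of order $k$ is as follows.

| | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $p=2$ | 4 | 8 | 13 |
| $p=3$ | 8 | 18 | 33 |
| $p=10$ | 64 | 284 | 999 |

In the first column, almost all the information can be kept near a given parameter value. In the last, almost all of it may have to be given up.

# 4 Application in spatial statistics

In the soil roughness model of Soubeyrand et al. (2008, section 4.3), cylinders with radius and height $r$ are placed in the plane by a Poisson process of intensity $\lambda e^{-\beta r}$. We write $\lambda$ for their $\alpha$. The surface $H$ is the sum of the cylinders and is observed along transects. The statistics are averages of powers of $H$, and $\theta=(\lambda,\beta)$.

## 4.1 Two moments are not enough

The averages of $H$ and $H^2$ admit no $C^2$ additive contrast of order two on any open set of parameters.

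**Proof.** Here $N=p=2$, so by section 2.2 it suffices to show that $V^{-1}d\mu$ is nowhere closed. We have $\mu=(m_1,m_1^2+m_2)$, with $m_1=6\pi\lambda/\beta^4$ and $m_2=24\pi\lambda/\beta^5$. The entries of $V$ given by Soubeyrand et al. yield

$$\frac{V_{12}}{V_{11}}=\frac6\beta+2m_1,\qquad V_{22}-\frac{V_{12}^2}{V_{11}}=3840\frac\lambda{\beta^8}+C\frac{\lambda^2}{\beta^{11}},$$

where $C=32\cdot10!\,\kappa$ and $\kappa>0$ is their numerical constant. With $\sigma=\lambda/\beta^2$, the second component of $V^{-1}d\mu$ is

$$\frac{dm_2-6\beta^{-1}dm_1}{V_{22}-V_{12}^2/V_{11}}=-\frac{12\pi\beta^4}{3840\beta+C\sigma}\,\frac{d\sigma}\sigma .$$

In the coordinates $(\sigma,\beta)$, its coefficient has a nonzero derivative in $\beta$ everywhere. ∎

## 4.2 Four moments are enough locally

Near every parameter value $\theta_0$, the averages of $H,H^2,H^3,H^4$ admit a calibrated analytic additive contrast. Its information at $\theta_0$ can be any fraction less than one of $G_{\theta_0}$.

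**Proof.** We check the hypotheses of Theorem 2. The $j$th cumulant of $H$ at a point is $\pi\lambda(j+2)!/\beta^{j+3}$. Hence $\mu$ is analytic, and its first two components already have a Jacobian of rank two.

Let $P(x)=\sum_{j=1}^4v_jx^j$ and $\Delta_rP(x)=P(x+r)-P(x)$. For square integrable functionals of a Poisson process with intensity measure $\Lambda$, the covariance is $\sum_{m\ge1}\frac1{m!}\int(E\mathcal D^mf)(E\mathcal D^mg)\,d\Lambda^m$, where $\mathcal D^m$ is the iterated difference obtained by adding $m$ points (Last and Penrose, 2011). Integrating this identity along a transect gives

$$v^\top Vv=\sum_{m=1}^4\frac{\lambda^m}{m!}\int_{(0,\infty)^m}\big(E\,\Delta_{r_1}\cdots\Delta_{r_m}P(H)\big)^2\,g_m(r)\,e^{-\beta\sum_ir_i}\,dr .$$

Here $g_m(r)=\int_{\mathbb R}\prod_iS(r_i,s)\,ds$, and $S(r,s)$ is the common area of two discs of radius $r$ whose centres are $|s|$ apart. The function $g_m$ is positive and grows polynomially, so $V$ is analytic. If $v\ne0$, then $E\Delta_rP(H)$ is a nonzero polynomial in $r$, and the term $m=1$ is positive. Thus $V$ is positive definite. Finally, $N=4=N_2(2)$. ∎

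# 5 Discussion

Weighted least squares calibrates a CB-posterior with as many moments as parameters. Theorem 1 limits how far this can be improved towards a real posterior. For generic smooth models and smooth contrasts, adding the requirement of sequential updating raises the number of statistics to at least $p(p+3)/2-1$. Each further Bartlett identity raises the degree of the bound in $p$ by one. For generic analytic models, these bounds are attained locally.

The existence results have limits. They require analyticity, and they give neither the size of the parameter neighbourhood nor a closed form for the contrast. The polynomial $Q$ is not explicit, so a particular model must be examined separately. For instance, we have not decided whether three moments suffice for the soil roughness model. For contrasts which are only $C^2$, our bounds determine the order $p^2$ of the calibration threshold, but not its constant. Lastly, we do not know how much information can be kept under exactly three identities.
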